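\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\proj}{\mathsf{\Pi}_{\B}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\SReg}{\mathsf{SReg}}
\newcommand{\CACV}{\mathsf{CACV}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
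\newcommand{\bz}{\mathbf{z}}

\begin{document}

\title{\bf The Regret--Violation Trade-off in Distributed Online Optimization with Locally Held Long-Term Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online convex optimization over a network of $N$ units with $p$ long-term constraints, without Slater's condition. Each constraint is held by some unit, which can evaluate it $q$ times in each of the $T$ rounds. On a graph of diameter $D$, and for any $\rho\in[4\sqrt{DT},T]$, our algorithm has regret $\calO(N\rho)$. Up to a start-up term, its cumulative violation per unit and per constraint is
\[
\calO\Big(\sqrt{T\log(eT/\rho)/q}+hT/\rho\Big),
\]
where $h$ is the mean distance from the constraints to a best central unit, rounded up. We prove lower bounds in high dimension for every graph and every placement of the constraints. They match the first term up to a constant. When no unit holds a majority of the constraints, they match the second up to a factor $\log p$, and up to a constant for even placements on cycles and square grids. For strongly convex losses the trade-off disappears: regret $\calO(\log T)$ is compatible with violation $\calO(\sqrt T)$. In the model of Yuan, Proutiere and Shi, their pair $\calO(T^{\max\{c,1-c\}})$, $\calO(T^{1-c/2})$ improves to $\calO(\sqrt T)$, $\calO(\sqrt{T\log T})$, with an optimal leading violation term that does not depend on the graph.
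\end{abstract}

\section{Introduction}

In Online Convex Optimization (OCO), a learner picks decisions against an arbitrary sequence of convex losses and is compared with the best fixed feasible decision \cite{zinkevich}. When projecting onto the feasible set is too expensive, one may accept infeasible decisions and charge the learner for its accumulated violation. This is the model of long-term constraints \cite{mahdavi}. Yuan, Proutiere and Shi \cite{yps} studied it over a network whose units see different losses. For each $c\in(0,1)$ they obtained regret $\calO(T^{\max\{c,1-c\}})$ and violation $\calO(T^{1-c/2})$.

This paper asks how much violation a network must incur for a given regret. The answer depends on where the constraints are. In the spam filtering example of \cite{yps}, suppose that each mail server also keeps an archive of legitimate messages, and requires the common filter to have small loss on that archive. Only this server can test its requirement. Reconciling the requirements of distant servers takes many exchanges, and in the meantime new losses keep moving the filter. We show that this forces a lower bound on the \emph{product} of regret and violation, which no amount of local computation removes.

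\subsection{Distributed Online Convex Optimization Framework}

The units $1,\dots,N$ are the nodes of a communication graph. Unit $i$ faces convex losses $\ell_{i,t}:\reals^d\to\reals$ for $t=1,\dots,T$.

{\bf Decision constraints.} The feasible set $\X=\{\bx: c_s(\bx)\le0,\ s=1,\dots,p\}$ lies in a known ball $\B$. A \emph{placement} is a partition of $\{1,\dots,p\}$ into possibly empty sets $S_1,\dots,S_N$. Constraints are accessed only through \emph{queries}: unit $j$ chooses a point of $\B$ and receives the values and gradients of all $c_s$, $s\in S_j$, at that point. In \cite{yps} every unit can query every constraint. Our upper bounds cover that case by assigning all constraints to one unit.

{\bf Optimization process.} In round $t$, unit $i$ commits to $\bx_i(t)\in\B$, receives feedback on $\ell_{i,t}$, makes at most $q$ queries, and sends messages to its neighbors. The algorithm of \cite{yps} has $q=1$. Our algorithms send one vector and one scalar per link and per round. Our lower bounds allow arbitrary messages.

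{\bf Regret and violation.} We use the criteria of \cite{yps}:
\begin{gather*}
\Reg(i,T)=\sum_{t=1}^T\sum_{j=1}^N\ell_{j,t}(\bx_i(t))-\min_{\bu\in\X}\sum_{t=1}^T\sum_{j=1}^N\ell_{j,t}(\bu),\\
\SReg(T)=\max_i\Reg(i,T),\qquad
\CACV(T)=\sum_{t=1}^T\sum_{i=1}^N\sum_{s=1}^p[c_s(\bx_i(t))]_+ .
\end{gather*}

\subsection{Main Results}

On a fixed graph of diameter $D$, put $\omega_j=|S_j|/p$ and
\[
\bar h=\min_o\sum_{j}\omega_j\dist(o,j),\qquad h=\lceil\bar h\rceil .
\]
Thus $0\le h\le D$, and $h=0$ when one unit holds all the constraints.

{\bf Full-information feedback.} For $4\sqrt{DT}\le\rho\le T$, we obtain regret $\calO(N\rho)$ and
\[
\frac{\CACV(T)}{Np}=\calO\Big(\sqrt{\frac{T\log(eT/\rho)}{q}}+\frac{hT}{\rho}+h\log T+D\Big)
\]
(Theorem~\ref{thm:main}). The first term is the cost of querying and does not involve the graph. The second is the cost of communicating and does not involve $q$. In high dimension, the first term and $\bar hT/(\rho\log(2p))$ are both necessary, for every graph and placement (Theorem~\ref{thm:lower}). For strongly convex losses, we obtain logarithmic regret and violation $\calO(\sqrt{T/q}+h\log^{3/2}T+D)$ per unit and constraint (Theorem~\ref{thm:sc}). The corresponding rate in \cite{yps} is $\sqrt{T\log T}$.

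{\bf Time-varying networks.} Under the assumptions of \cite[Theorem 1]{yps}, a consensus algorithm has regret $\calO(\sqrt T)$ and violation $\calO(\sqrt{T\log T})$ (Theorem~\ref{thm:gossip}). This improves that theorem for every $c$.

{\bf Bandit feedback.} At regret $\calO(T^{3/4})$, the violation $\calO(T^{5/8})$ of \cite{yps} becomes $\calO(\sqrt{T\log T})$ (Theorem~\ref{thm:bandit}).

\subsection{Related Work}

For a single learner, the rates of \cite{yps} go back to \cite{mahdavi,jenatton,lamperski}. Sinha and Vaze \cite{sinha} obtained regret $\calO(\sqrt T)$ with violation $\calO(\sqrt T\log T)$, even for adversarial constraints. For strongly convex losses they obtained $\calO(\log T)$ with $\calO(\sqrt{T\log T})$. To our knowledge these are the best published dimension-free rates with one query per round and no regularity condition; see also \cite{yulee}. We borrow from \cite{sinha} the idea of letting the weight of the constraints grow exponentially with past violations. Smaller violation is possible if each round solves a convex program involving all the constraints \cite{yi21,guo}, which our model excludes. Polyak steps \cite{polyak} were used for constrained OCO in \cite{hutchinson}, under a regularity condition, and approximate infeasible projections in \cite{garber}.

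For networks, see the monograph \cite{monograph}. The closest work is that of Yi et al.\ \cite{yi23,yi25}, who allow locally held constraints that also vary in time. They obtain the rates of \cite{yps} in general, and violation $\calO(T^{1-c})$ under Slater's condition. We know of no earlier lower bound that relates regret, violation and the location of the constraints. With exact projections, Wan et al.\ \cite{wan} use blocking, as we do, and prove a regret lower bound $\Omega(N\sqrt{NT})$ on cycles. Our restriction to $\rho$ of order at least $\sqrt{DT}$ is therefore necessary in general.

Our projection routine builds on Peaceman--Rachford splitting \cite{lions}, on the inexact local steps of communication sliding \cite{lan}, and on the treatment of delays by wave variables \cite{anderson,hatanaka}. An offline method with agent-dependent communication rates appears in \cite{zhang}. Our hard instances use the chain functions of \cite{nemirovski,arjevani,scaman} and random rotations as in \cite{woodworth}. The additional step is to use the regret guarantee to make the network start a new chain again and again.

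{\bf Notation and Terminology.} Norms are Euclidean, $\proj$ is the projection onto $\B$, and $[a]_+=\max\{a,0\}$. The letter $C$ denotes positive universal constants. A unit with $\omega_j>0$ is a \emph{holder}, and $\omega(U)=\sum_{j\in U}\omega_j$. We write
\[
f_t=\frac1N\sum_i\ell_{i,t},\qquad g_j=\frac1{|S_j|}\sum_{s\in S_j}[c_s]_+,\qquad g=\sum_j\omega_jg_j=\frac1p\sum_s[c_s]_+ .
\]
Sums weighted by $\omega_j$ run over holders. One query gives $g_j(\bx)$ and a subgradient $\partial g_j(\bx)$.

\section{Full-Information Feedback}

In this section unit $i$ observes $\ell_{i,t}$ after committing to its decision.

\begin{assumption}\label{as:ball}
$\X$ is nonempty and contained in the unit ball $\B$.
\end{assumption}
\begin{assumption}\label{as:lip}
All $\ell_{i,t}$ and $c_s$ are convex, and their gradients have norm at most $1$ on $\B$.
\end{assumption}
\begin{assumption}\label{as:graph}
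The graph is fixed, undirected and connected, with diameter $D\ge1$. The graph and the numbers $|S_j|$ are known.
\end{assumption}

The normalization loses nothing. For radius $R$ and gradient bounds $G_\ell$ and $G_c$, multiply regrets by $G_\ell R$ and violations by $G_cR$. Assumption~\ref{as:graph} is relaxed in Section~\ref{sec:tv}.

Algorithm~\ref{alg:outer} is gradient descent on blocks of rounds, with an approximate projection $\mathsf{Proj}$. This routine reports a number $\delta$ that measures both the progress it made toward $\X$ and the infeasibility that may remain. Progress lowers the regret. The algorithm spends this saving on smaller steps and longer blocks, which make later projections more accurate.

\begin{algorithm}[ht]
\caption{Block descent with locally held constraints}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE $\rho>0$, $\beta\in(0,1]$ and $\sigma\in[0,1]$, with $\beta\rho\ge16D$
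\STATE Set $\bx_1=\bz_1=\bs_0=\mathbf 0$, $t_1=0$, $L_1=16D$, $Z_1=\rho$
\FOR{$b=1,2,\dots$}
\STATE In rounds $t_b+1,\dots,t_b+L_b$, every unit commits to $\bx_b$ and accumulates its share of $\bs_b=\sum_{t}\nabla f_t(\bx_b)$
\STATE During these rounds, with $\lambda_b=Z_b+\sigma t_b$, the network computes
\[
\by_b=\bz_b-\bs_{b-1}/\lambda_b,\qquad(\bx_{b+1},\bz_{b+1},\delta_b)=\mathsf{Proj}(\by_b,L_b-8D)
\]
\STATE Set $t_{b+1}=t_b+L_b$, $Z_{b+1}=Z_b+\lambda_b\delta_b^2/16$, $L_{b+1}=\min\{2L_b,\lfloor\beta Z_{b+1}\rfloor\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

To describe $\mathsf{Proj}$, fix a unit $o$ attaining $\bar h$, and set
\[
D_j=\dist(o,j),\qquad \tau_j=2D_j+\max\{h,1\},\qquad H=\sum_j\omega_j\tau_j .
\]
Holder $j$ works with information that is $\tau_j$ iterations old. Nobody waits for the farthest holder, and this is why the mean distance replaces the diameter. The output of Algorithm~\ref{alg:inner} is defined through the quadratic functions
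\begin{align}
E_k(\bu)&=\sum_j\omega_j\Big(\frac1H\sum_{l=k+1}^{k+\tau_j}\|\ba_j(l)-\bu\|^2+2\|\bw_j(k)-\bu\|^2\Big),\label{eq:E}\\
F(\bu)&=3\|\by-\bu\|^2+\frac1m\sum_{k=1}^mE_k(\bu)+E_m(\bu).\label{eq:F}
\end{align}
Since $F(\bu)-9\|\bu\|^2$ is affine, minimizing $F$ over $\B$ is one projection onto $\B$.

\begin{algorithm}[ht]
\caption{$\mathsf{Proj}(\by,m)$}\label{alg:inner}
\begin{algorithmic}[1]
\STATE Holder $j$ sets $\bw_j(0)=\by$ and $\ba_j(1)=\dots=\ba_j(\tau_j)=\by$
\FOR{$k=1$ to $m$}
\STATE Starting from $\bw=\bw_j(k-1)$, holder $j$ repeats $q$ times
\[
\bv\leftarrow\proj\Big(\frac{qH\bw+\ba_j(k)}{qH+1}\Big),\qquad \bw\leftarrow\bv-g_j(\bv)\,\partial g_j(\bv)
\]
\STATE Let $\bw_j(k)$ be the last $\bw$, let $\bv_j(k)$ be the mean of the $q$ points $\bv$, and let $\gamma_j(k)$ be the sum of the $q$ values $g_j(\bv)^2$
\STATE Set $\br_j(k)=2\bv_j(k)-\ba_j(k)$, $\ \bar\br(k)=\sum_j\omega_j\br_j(k)$, $\ \ba_j(k+\tau_j)=2\bar\br(k)-\br_j(k)$
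\ENDFOR
\STATE With $\gamma=\sum_{j,k}\omega_j\gamma_j(k)$, return
\[
\bx=\frac1m\sum_{j,k}\omega_j\bv_j(k),\qquad \bz=\arg\min_{\B}F,\qquad\delta=\tfrac13\sqrt{F(\bz)+2\gamma}
\]
\end{algorithmic}
\end{algorithm}

Lemma~\ref{lem:schedule} checks that these computations fit within a block.

\begin{theorem}[Convex losses]\label{thm:main}
Let Assumptions~\ref{as:ball}--\ref{as:graph} hold and let $4\sqrt{DT}\le\rho\le T$. Algorithm~\ref{alg:outer} with $\beta=\rho/T$ and $\sigma=0$ satisfies $\SReg(T)\le CN\rho$ and
\[
\CACV(T)\le CNp\Big(\sqrt{\frac{T\log(eT/\rho)}q}+\frac{hT}\rho+h\log T+D\Big).
\]
\end{theorem}

For the converse, define the \emph{separation} of the placement as
\[
h_*=\max_{U_0,U_1}\ \min\{\omega(U_0),\omega(U_1)\}\,\dist(U_0,U_1),
\]
where $U_0$ and $U_1$ range over nonempty sets of units.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix a graph as in Assumption~\ref{as:graph}, a placement, $q$, $T$ and $\rho\in[1,T/18]$, and let $d$ be sufficiently large. Consider a possibly randomized algorithm with $\max_i\E[\Reg(i,T)]\le N\rho$ on every instance with linear losses that satisfies Assumptions~\ref{as:ball} and~\ref{as:lip}.
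\begin{itemize}
\item[(i)] On some such instance, $\E[\CACV(T)]\ge C^{-1}Np\sqrt{T\log(T/\rho)/q}$. This holds even if every unit can query every constraint.
\item[(ii)] If $\rho\ge\sqrt{DT}$, then on some such instance $\E[\CACV(T)]\ge C^{-1}Np\,h_*T/\rho$.
\end{itemize}
Moreover, $h_*\ge\bar h/(16\log_2(2p))$.
\end{theorem}

Let $V^\star(\rho)$ be the smallest worst-case expected $\CACV(T)$ that can be guaranteed in all dimensions together with expected regret at most $N\rho$ at each unit. Theorem~\ref{thm:main}, applied with $\rho/C$, and Theorem~\ref{thm:lower} give the following.

\begin{corollary}[Minimax trade-off]\label{cor}
Suppose that $C\sqrt{DT}\le\rho\le T/(18\log T)$ and $T\ge qD^2$. Suppose also that $\bar h=0$ or $\bar h\ge1/2$; the latter holds whenever no unit has more than half of the constraints. Then
\[
\frac1C\Big(\sqrt{\frac{T\log(T/\rho)}q}+\frac{h_*T}\rho\Big)\le\frac{V^\star(\rho)}{Np}\le C\Big(\sqrt{\frac{T\log(T/\rho)}q}+\frac{\bar hT}\rho\Big).
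\]
\end{corollary}

{\bf Placement vs.\ violation.} The two sides always agree up to $\calO(\log(2p))$. They agree up to a universal constant in the following cases, where $h_*$ and $\bar h$ have the same order. i) {\it Shared constraints:} both vanish. ii) {\it Even placement on a cycle or a square grid:} both have order $N$ or $\sqrt N$ respectively, as two opposite arcs or strips show. iii) {\it Any graph, with half of the constraints at each end of a diameter:} both equal $D/2$. In the last case, regret of order $N\sqrt{DT}$ forces violation of order $Np\sqrt{DT}$, however large $q$ is.

We now turn to strongly convex losses.

\begin{assumption}\label{as:sc}
Each $\ell_{i,t}$ is $\sigma$-strongly convex on $\B$, where $\sigma\in(0,1]$.
\end{assumption}

\begin{theorem}[Strongly convex losses]\label{thm:sc}
Let Assumptions~\ref{as:ball}--\ref{as:sc} hold, let $T\ge16D$, and put $C_1=2308$. Algorithm~\ref{alg:outer} with $\beta=\sigma/(2C_1\log T)$ and $\rho=16D/\beta$ satisfies $\SReg(T)\le CND\sigma^{-1}\log T$ and
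\[
\CACV(T)\le CNp\Big(\sqrt{\frac{T\log(2/\sigma)}q}+\frac h\sigma\log^{3/2}T+D\Big).
\]
\end{theorem}

The first term is optimal for $\sigma\le1/54$ and large $T$. Indeed, take an algorithm with regret at most $N\sigma T$ on $\sigma$-strongly convex losses, and run it on $\frac12\ell_{i,t}+\frac\sigma2\|\cdot\|^2$ with $\ell_{i,t}$ linear. Its regret on the $\ell_{i,t}$ is at most $3N\sigma T$, so Theorem~\ref{thm:lower}(i) applies with $\rho=3\sigma T$.

\section{Time-Varying Networks}\label{sec:tv}

We next consider the networks of \cite{yps}.

\begin{assumption}\label{as:tv}
The graph may be directed and may change with $t$. For every $k\ge0$, the union of the graphs of rounds $kB+1,\dots,(k+1)B$ is strongly connected. In round $t$ there is a doubly stochastic matrix $\mathbf A(t)$ whose entry $(i,j)$ is at least $\zeta>0$ if $i=j$ or $(j,i)$ is an edge, and is zero otherwise.
\end{assumption}

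If the units know $N$, $B$ and their own labels, Theorem~\ref{thm:main} carries over. Group the rounds by $\tau=2N^2B$. Use the first half of a group for queries. In the second half, let each unit in turn flood one message for $NB$ rounds, which is enough to reach everyone. Our algorithm on the complete graph needs only one message per unit and round, and it transmits only gradients of earlier blocks. Each group therefore simulates one of its rounds, with $q\tau/2$ queries. Apply Theorem~\ref{thm:main} to the group averages of the losses, with horizon $\lceil T/\tau\rceil$ and parameter $\rho/\tau$. For $6\sqrt{\tau T}\le\rho\le T$, this gives the same bounds with $D$ replaced by $\tau$, and with $h$ replaced by $\tau$, or by $0$ if there is a single holder.

When the constraints are shared, as in \cite{yps}, none of this coordination is needed. Starting from $\bx_i(1)=\mathbf 0$ and $Q_i(1)=0$, let $\eta_j(t)=T^{-1/2}e^{-Q_j(t)/32}$ and
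\begin{equation}\label{eq:gossip}
\begin{aligned}
\by_j(t)&=\bx_j(t)-\eta_j(t)\nabla\ell_{j,t}(\bx_j(t))-g(\bx_j(t))\,\partial g(\bx_j(t)),\\
\bx_i(t+1)&=\proj\Big(\sum_j[\mathbf A(t)]_{ij}\,\by_j(t)\Big),\\
Q_i(t+1)&=\sum_j[\mathbf A(t)]_{ij}\Big(Q_j(t)+\min\{g(\bx_j(t))^2,T^{-1/4}\}\Big).
\end{aligned}
\end{equation}
Each unit makes one query per round, at its own decision, and uses no global network parameter.

\begin{theorem}[Shared constraints and time-varying graphs]\label{thm:gossip}
Under Assumptions~\ref{as:ball}, \ref{as:lip} and~\ref{as:tv}, there is $\Gamma\le CN^3B/\zeta$ such that, for all $T\ge2$, the iteration \eqref{eq:gossip} satisfies
\[
\SReg(T)\le CN\Gamma^2\sqrt T\quad\text{and}\quad\CACV(T)\le CNp\big(\sqrt{T\log T}+\Gamma^4\big).
\]
\end{theorem}

The proof of Theorem~\ref{thm:lower}(i) does not use the graph. Hence, with $q=1$, no dimension-free regret guarantee $\calO(T^c)$ with $c<1$ allows violation $o(\sqrt{T\log T})$.

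\section{One-Point Bandit Feedback}

Suppose now that each unit observes a single value of its loss per round.

\begin{assumption}\label{as:bd}
The losses are fixed in advance, and $|\ell_{i,t}|\le C_\ell$ on $\B$.
\end{assumption}

We use the estimator of \cite{flaxman}. Unit $i$ draws $\bu_i(t)$ uniformly from the unit sphere. In Algorithm~\ref{alg:outer}, it replaces its gradient by
\begin{equation}\label{eq:est}
C_\ell^{-1}\,\ell_{i,t}\big((1-\varepsilon)\bx_i(t)+\varepsilon\bu_i(t)\big)\,\bu_i(t).
\end{equation}
As in \cite{yps}, both criteria are evaluated at the decisions $\bx_i(t)$, not at the probed points.

\begin{theorem}[Convex losses and bandit feedback]\label{thm:bandit}
Let Assumptions~\ref{as:ball}--\ref{as:graph} and~\ref{as:bd} hold. Use the parameters of Theorem~\ref{thm:main} and $\varepsilon=\min\{1/2,\sqrt{dC_\ell\rho/T}\}$. Then $\max_i\E[\Reg(i,T)]\le CN\sqrt{dC_\ell\rho T}$, and the violation bound of Theorem~\ref{thm:main} holds on every sample path.
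\end{theorem}

\section{Conclusions}

The violation needed for a given regret splits into a query cost and a communication cost. The communication cost is inversely proportional to the regret and is governed by the mean distance between the constraints. Strong convexity reduces it to a polylogarithmic term. We have not closed the factor $\log p$ between $h_*$ and $\bar h$ for general placements. Our lower bounds need high dimension, and we make no optimality claim for the bandit regret.

\begin{appendices}

\section{Proof of Theorem \ref{thm:main}}

\subsection{Key lemmas}

Each $g_j$ is convex, nonnegative and $1$-Lipschitz on $\B$, and vanishes on $\X$. Since $H=2\bar h+\max\{h,1\}$, we have
\begin{equation}\label{eq:H}
H\le3\max\{h,1\}\le3D\qquad\text{and}\qquad\tau_j\ge H/3 .
\end{equation}

\begin{lemma}[Schedule]\label{lem:schedule}
If all units know $\by$, they can all obtain $\mathsf{Proj}(\by,m)$ within $m+6D$ rounds. Consequently, line 4 of Algorithm~\ref{alg:outer} takes at most $L_b$ rounds.
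\end{lemma}
\begin{proof}
Use a shortest-path tree rooted at $o$. In round $k+D-D_j$, unit $j$ performs iteration $k$ if it is a holder. It then sends to its parent the sum of $\omega_j\br_j(k)$ and of the vectors just received from its children. The root has $\bar\br(k)$ in round $k+D$ and sends it down the tree. Unit $j$ has it by round $k+D+D_j$, and first needs it in the later round $k+\tau_j+D-D_j$. The loop thus ends within $m+2D$ rounds.

A network-wide sum takes $2D$ rounds. One such sum gives $\bx$. A second gives the vector and the scalar that determine $F+2\gamma$. In Algorithm~\ref{alg:outer}, one more gives $\bs_{b-1}$.
\end{proof}

The next lemma is the core of the upper bound.

\begin{lemma}[Approximate projection]\label{lem:proj}
Let $\by\in\reals^d$ and $m\ge8D$. The output of $\mathsf{Proj}(\by,m)$ satisfies $\bx,\bz\in\B$ and
\begin{itemize}
\item[(i)] $\|\bz-\bu\|^2\le\|\by-\bu\|^2-\delta^2$ for all $\bu\in\X$;
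\item[(ii)] $\|\by-\bz\|\le2\delta$ and $\|\bx-\bz\|\le7\delta$;
\item[(iii)] $g(\bx)\le\delta\,(3/\sqrt{2qm}+15h/m)$.
\end{itemize}
\end{lemma}
\begin{proof}
The point $\bx$ is a convex combination of points of $\B$. Fix $\bu\in\X$, and consider one local step $\bw\to\bv\to\bw^+$ with $\ba=\ba_j(k)$. The optimality condition of the projection gives
\[
\ip{\bv-\ba}{\bv-\bu}\le qH\ip{\bw-\bv}{\bv-\bu}\le\frac{qH}2\big(\|\bw-\bu\|^2-\|\bv-\bu\|^2\big).
\]
Since $\ip{\partial g_j(\bv)}{\bv-\bu}\ge g_j(\bv)$ and $\|\partial g_j(\bv)\|\le1$, we also have $\|\bw^+-\bu\|^2\le\|\bv-\bu\|^2-g_j(\bv)^2$. Combine these inequalities and average over the $q$ steps, using that $\ip{\bv-\ba}{\bv-\bu}$ is convex in $\bv$. The identity $\|2\bv-\ba-\bu\|^2=\|\ba-\bu\|^2+4\ip{\bv-\ba}{\bv-\bu}$ then yields
\[
\|\br_j(k)-\bu\|^2\le\|\ba_j(k)-\bu\|^2+2H\big(\|\bw_j(k-1)-\bu\|^2-\|\bw_j(k)-\bu\|^2-\gamma_j(k)\big).
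\]
Reflecting the points $\br_j(k)$ in their weighted mean preserves their mean and variance. Hence $\sum_j\omega_j\|\ba_j(k+\tau_j)-\bu\|^2=\sum_j\omega_j\|\br_j(k)-\bu\|^2$, and \eqref{eq:E} gives
\[
E_k(\bu)\le E_{k-1}(\bu)-2\sum_j\omega_j\gamma_j(k),\qquad E_0(\bu)=3\|\by-\bu\|^2 .
\]
By \eqref{eq:F}, $F(\bu)\le9\|\by-\bu\|^2-2\gamma$. On the other hand $F(\bu)\ge F(\bz)+9\|\bz-\bu\|^2$, because $\bz$ minimizes $F$ over $\B$. This proves (i). Also $3\|\by-\bz\|^2\le F(\bz)\le9\delta^2$, which gives the first half of (ii).

Let $\hat\br=\frac1m\sum_k\bar\br(k)$ and $\hat\bv_j=\frac1m\sum_k\bv_j(k)$. Since $\bar\br(k)=\sum_j\omega_j\ba_j(k+\tau_j)$, Jensen's inequality gives
\begin{equation}\label{eq:rhat}
\begin{aligned}
\|\hat\br-\bz\|^2&\le\frac1m\sum_j\omega_j\sum_{l=\tau_j+1}^{m+\tau_j}\|\ba_j(l)-\bz\|^2\\
&\le\frac3m\sum_{k=1}^mE_k(\bz)+E_m(\bz)\le3F(\bz)\le27\delta^2 .
\end{aligned}
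\end{equation}
For the second inequality, a term with $l\le m$ occurs in $\tau_j\ge H/3$ of the functions $E_1,\dots,E_m$, each time with weight $\omega_j/H$. A term with $l>m$ occurs in $E_m$ with weight $\omega_j/H\ge\omega_j/m$.

Next, $\bv_j(k)=\bar\br(k)+\frac12(\ba_j(k)-\ba_j(k+\tau_j))$. Summing over $k$ gives
\[
\hat\bv_j-\hat\br=\frac1{2m}\sum_{l=m+1}^{m+\tau_j}(\by-\ba_j(l)).
\]
By the triangle and Cauchy--Schwarz inequalities,
\begin{equation}\label{eq:dis}
\sum_j\omega_j\|\hat\bv_j-\hat\br\|\le\frac H{2m}\Big(\sqrt{E_m(\bz)}+\|\by-\bz\|\Big)\le\frac{5H\delta}{2m}.
\end{equation}
As $\bx=\sum_j\omega_j\hat\bv_j$, the same bound holds for $\|\bx-\hat\br\|$, and it is at most $\delta$ by \eqref{eq:H}. Together with \eqref{eq:rhat}, this completes (ii).

Finally, $\sum_j\omega_j\|\hat\bv_j-\bx\|\le15h\delta/m$. For $h\ge1$ this follows from \eqref{eq:dis} and \eqref{eq:H}. For $h=0$ there is one holder and the sum vanishes. By convexity and Cauchy--Schwarz, $\sum_j\omega_jg_j(\hat\bv_j)\le\sqrt{\gamma/(qm)}\le3\delta/\sqrt{2qm}$. Since each $g_j$ is $1$-Lipschitz, (iii) follows.
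\end{proof}

We now study Algorithm~\ref{alg:outer} with arbitrary admissible parameters and $T\ge16D$. Put $L_0=\delta_0=0$. By induction and Lemma~\ref{lem:proj}(i), for all $b\ge1$,
\begin{equation}\label{eq:facts}
L_b\le\beta Z_b,\quad L_b\le L_{b+1}\le2L_b,\quad\|\by_b-\bz_b\|\le\frac{L_{b-1}}{\lambda_b}\le1,\quad\delta_b\le3 .
\end{equation}
Let $K$ be the block that contains round $T$. For the analysis, let its call to $\mathsf{Proj}$ run to completion. We have $L_K\le2T$, so $\sum_{b\le K}L_b\le3T$. Write $\bx(t)$ for the common decision in round $t$.

\begin{lemma}[Basic inequalities]\label{lem:basic}
Suppose that the losses are $\sigma$-strongly convex, where $\sigma=0$ is allowed. With $C_1=2308$, for every $\bu\in\X$,
\begin{align}
\sum_{t=1}^T\big(f_t(\bx(t))-f_t(\bu)\big)+2Z_{K+1}&\le\frac52\rho+C_1\sum_{b\le K}\frac{L_b^2}{\lambda_b},\label{eq:reg}\\
\frac{\CACV(T)}{Np}&\le16D+\frac6{\sqrt q}\sum_{b<K}\delta_b\sqrt{L_b}+60h\sum_{b<K}\delta_b .\label{eq:viol}
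\end{align}
\end{lemma}
\begin{proof}
Let $n_b=L_b$ for $b<K$, and $n_K=T-t_K$. In this proof only, restrict $\bs_K$ to rounds up to $T$, and put $\lambda_{K+1}=Z_{K+1}+\sigma T$ and $\by_{K+1}=\bz_{K+1}-\bs_K/\lambda_{K+1}$. Set
\[
P_b=\|\bz_b-\bu\|^2\le4,\qquad\Phi_b=\frac{\lambda_b}2\|\by_b-\bu\|^2,\qquad \xi_b=\|\bx_b-\bz_{b+1}\| .
\]
Since $\|\bx_b-\bu\|^2\ge P_{b+1}-4\xi_b$ and $\sigma\le1$, the contribution $R_b$ of block $b$ to the sum over $t$ in \eqref{eq:reg} satisfies
\begin{align*}
R_b&\le\ip{\bs_b}{\bz_{b+1}-\bu}-\frac{\sigma n_b}2P_{b+1}+3L_b\xi_b\\
&=\frac{\lambda_{b+1}-\sigma n_b}2P_{b+1}-\Phi_{b+1}+\frac{\|\bs_b\|^2}{2\lambda_{b+1}}+3L_b\xi_b\\
&\le\Phi_b-\Phi_{b+1}-\frac38\lambda_b\delta_b^2+\frac{L_b^2}{2\lambda_b}+3L_b\xi_b .
\end{align*}
The last step uses $\lambda_{b+1}-\sigma n_b=\lambda_b+\lambda_b\delta_b^2/16$, the bound $P_{b+1}\le4$ and Lemma~\ref{lem:proj}(i).

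By Lemma~\ref{lem:proj}(ii), $\xi_b\le7\delta_{b-1}+L_{b-1}/\lambda_b+2\delta_b$. With \eqref{eq:facts}, this gives
\[
\sum_{b\le K}3L_b\xi_b\le\sum_{b\le K}\Big(\frac{3L_b^2}{\lambda_b}+48L_b\delta_b\Big)\le\sum_{b\le K}\Big(\frac{2307L_b^2}{\lambda_b}+\frac{\lambda_b\delta_b^2}4\Big).
\]
Now sum the bounds on $R_b$. Since $\Phi_1\le\rho/2$ and $\frac18\sum_{b\le K}\lambda_b\delta_b^2=2(Z_{K+1}-\rho)$, we obtain \eqref{eq:reg}.

For \eqref{eq:viol}, the first block contributes at most $16D\,g(\mathbf 0)\le16D$. Block $b+1$ has at most $2L_b$ rounds. Lemma~\ref{lem:proj}(iii), with $m=L_b-8D\ge L_b/2$, gives $g(\bx_{b+1})\le\delta_b(3/\sqrt{qL_b}+30h/L_b)$.
\end{proof}

\begin{lemma}[Total progress]\label{lem:energy}
Let $\theta>0$, and let $I$ be a set of consecutive blocks, the first of which is $a$, such that $t_b\le\theta$ for all $b\in I$. Then $\sum_{b\in I}\delta_b^2\le18+32\,[\log(\theta/\lambda_a)]_+$.
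\end{lemma}
\begin{proof}
We have $\lambda_{b+1}\ge\lambda_b(1+\delta_b^2/16)\ge\lambda_be^{\delta_b^2/32}$. Among the blocks of $I$ with $\lambda_b<\theta$, the last contributes at most $9$, and the others together at most $32[\log(\theta/\lambda_a)]_+$. For the blocks with $\lambda_b\ge\theta$, fix $\bu\in\X$ and keep the notation $P_b$. Lemma~\ref{lem:proj}(i) and \eqref{eq:facts} give
\[
\delta_b^2\le\|\by_b-\bu\|^2-P_{b+1}\le P_b-P_{b+1}+5L_{b-1}/\theta .
\]
These blocks are consecutive and $\sum_{b\in I}L_{b-1}\le\theta$, so they contribute at most $4+5$.
\end{proof}

Call a block $b<K$ \emph{short} if $L_b<\beta Z_b/2$. A short block has $L_{b+1}=2L_b$. Since $L_1\ge16$ and $L_K\le2T$, there are at most $\log_2T$ short blocks.

\subsection{Proof of the theorem}

The hypotheses give $T\ge16D$, $\beta\le1$ and $\beta\rho\ge16D$. Here $\lambda_b=Z_b$, so $\sum_{b\le K}L_b^2/\lambda_b\le3\beta T=3\rho$. The regret bound follows from \eqref{eq:reg}.

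It remains to bound the two sums in \eqref{eq:viol}. Cauchy--Schwarz and Lemma~\ref{lem:energy} with $\theta=T$ give
\[
\sum_{b<K}\delta_b\sqrt{L_b}\le\sqrt{T\big(18+32\log(T/\rho)\big)} .
\]
Short blocks contribute at most $3\log_2T$ to $\sum_{b<K}\delta_b$. Over the other blocks, $\sum Z_b\le2T/\beta$. Moreover $Z_{b+1}\le2Z_b$, so
\[
\frac{\delta_b^2}{Z_b}=\frac{16(Z_{b+1}-Z_b)}{Z_b^2}\le32\Big(\frac1{Z_b}-\frac1{Z_{b+1}}\Big).
\]
By Cauchy--Schwarz, these blocks contribute at most $\sqrt{(32/\rho)(2T/\beta)}=8T/\rho$. \qed

\section{Proof of Theorem \ref{thm:lower}}

\subsection{Key lemmas}

Fix a small $\epsilon>0$. Below, $o(1)$ refers to $\epsilon\to0$, with $d$ chosen large enough for $\epsilon$ and all other parameters fixed.

To obtain differentiable constraints, we associate with a convex $1$-Lipschitz function $\varphi\ge0$ on $\reals^d$ the Moreau envelope
\[
\tilde\varphi(\bx)=\min_{\by}\Big\{\max\{\varphi(\by),\|\by\|-1\}+\frac{\|\bx-\by\|^2}{2\epsilon}\Big\}.
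\]
It is convex, differentiable, $1$-Lipschitz and nonnegative. It satisfies $\tilde\varphi\ge\varphi-\epsilon$, and its zero set is $\{\varphi=0\}\cap\B$. The minimizer lies within distance $\epsilon$ of $\bx$. Hence the value and gradient of $\tilde\varphi$ at $\bx$ depend only on the restriction of $\varphi$ to the closed $\epsilon$-ball around $\bx$.

Both constructions use $K$ phases of $L=\lfloor T/K\rfloor\ge T/(2K)$ rounds, followed by zero losses. All units receive the same loss. The instances are built from a uniformly random orthonormal family
\[
\be_{b,k},\qquad1\le b\le K,\quad0\le k\le M,
\]
independent of the randomness of the algorithm. It suffices to bound the violation on average over this family. We write
\[
\bu_b=\frac12\Big(\be_{b,0}+M^{-1/2}\sum_{k=1}^M\be_{b,k}\Big).
\]

A \emph{reference run} is a run in which queries are answered with some terms of the constraints deleted, according to a fixed schedule. A vector $\be_{b,k}$ is \emph{hidden} from a decision or query of that run if this point is a function of the other vectors and of the randomness of the algorithm.

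\begin{lemma}[Hidden directions]\label{lem:hide}
Let $\mathcal H$ be the event that $|\ip{\be_{b,k}}\bx|\le\epsilon$ whenever $\be_{b,k}$ is hidden from a point $\bx$ of the reference run. For large $d$, $\mathbb P(\mathcal H)\ge1-\epsilon$. If on $\mathcal H$ the deletions never change the queried function on the $\epsilon$-ball around the query, then the true run and the reference run coincide on $\mathcal H$.
\end{lemma}
\begin{proof}
Let $J=K(M+1)$. Given the other vectors, $\be_{b,k}$ is uniform on the unit sphere of a subspace of dimension $d-J+1$. So $\E\ip{\be_{b,k}}\bx^2\le1/(d-J+1)$ for every hidden pair. Apply Markov's inequality and a union bound over at most $JNT(q+1)$ pairs. The second claim follows by induction over the queries, since the answers agree.
\end{proof}

The next lemma uses the ball-growing argument of \cite{leighton}.

\begin{lemma}[Separation]\label{lem:sep}
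$h_*\ge\bar h/(16\log_2(2p))$.
\end{lemma}
\begin{proof}
Assume $\bar h>0$. Suppose first that some ball $U_0$ of radius $\bar h/2$ has $\omega(U_0)\ge1/4$. Let $r_1\ge\dots\ge r_p$ be the distances of the constraints from $U_0$. By the definition of $\bar h$, their mean is at least $\bar h/2$. Since $\sum_{k\le p}1/k\le\log_2(2p)$, some $k$ satisfies $kr_k/p\ge\bar h/(2\log_2(2p))$. The set $U_1=\{j:\dist(j,U_0)\ge r_k\}$ has mass at least $k/p$. Hence $h_*\ge kr_k/(4p)$, which suffices.

Otherwise, put $w=\bar h/(2\log_2(2p))$ and repeat the following until no holder remains. Pick a remaining holder. Take the least $k\ge0$ such that the remaining mass within distance $(k+1)w$ of it is at most twice the remaining mass within distance $kw$. Every holder has mass at least $1/p$, so $k\le\log_2p$. Declare the remaining holders within distance $kw$ a cluster, and remove all holders within distance $(k+1)w$.

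The clusters are more than $w$ apart and have total mass at least $1/2$. Each lies in a ball of radius $\bar h/2$, so it has mass below $1/4$. Collect clusters into $U_0$ until its mass first reaches $1/8$. The other clusters form a set $U_1$ of mass at least $1/8$. Hence $h_*\ge w/8$.
\end{proof}

\subsection{Proof of the theorem}

{\bf Part (i).} Let $K=\lfloor\log_{18}(T/\rho)\rfloor\ge1$ and $M=qL+1$. In phase $b$ the loss is $-\mu_b\ip{\be_{b,0}}\bx$, where $\mu_b=9^{b-K}$. Every constraint equals $\tilde\varphi$, where
\[
\varphi(\bx)=\frac12\max_{b\le K,\ 1\le k\le M}\Big[\ip{M^{-1/2}\be_{b,0}-\be_{b,k}}\bx-4k\epsilon\Big]_+ .
\]

Each $\bu_b$ is feasible. Setting the losses after phase $b$ to zero does not change the decisions up to the end of that phase. The regret guarantee on this shortened instance, against $\bu_b$, gives for every $i$
\[
\rho\ge\mu_b\Big(\frac L2-\E\sum_{t\in\text{phase }b}\ip{\be_{b,0}}{\bx_i(t)}\Big)-L\sum_{a<b}\mu_a .
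\]
Here $\sum_{a<b}\mu_a\le\mu_b/8$. Also $\rho\le\mu_1L/8$, because $16K9^{K-1}\le18^K\le T/\rho$. Therefore
\begin{equation}\label{eq:follow}
\E\sum_{t\in\text{phase }b}\ip{\be_{b,0}}{\bx_i(t)}\ge L/4 .
\end{equation}

Give the $n$-th query of a unit in round $t$ the slot number $(t-1)q+n$. In the reference run, delete the term $(b,k)$ in all slots before $(b-1)qL+k$. Consider a query in slot $l$ and a term $(b,k)$ deleted in that slot, and work on $\mathcal H$.
\begin{itemize}
\item If phase $b$ has not begun, then $\be_{b,0}$ and $\be_{b,k}$ are hidden. The term vanishes on the $\epsilon$-ball around the query.
\item Otherwise $k'=l-(b-1)qL$ lies in $[1,k)$. The term $(b,k')$ is present, and both $\be_{b,k'}$ and $\be_{b,k}$ are hidden. The offset $4(k-k')\epsilon$ makes the term $(b,k')$ dominate the term $(b,k)$ on that ball.
\end{itemize}
So Lemma~\ref{lem:hide} applies. The vector $\be_{b,M}$ is hidden from every decision $\bx$ of phase $b$. Hence, on $\mathcal H$, $\tilde\varphi(\bx)\ge\ip{\be_{b,0}}\bx/(2\sqrt M)-o(1)$. With \eqref{eq:follow} and $M\le2qL$,
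\[
\frac{\E[\CACV(T)]}{Np}\ge\frac{KL}{8\sqrt M}-o(1)\ge\frac1{16}\sqrt{\frac{KT}q}-o(1).
\]

{\bf Part (ii).} Assume $h_*>0$, and let $U_0,U_1$ attain it. Write $\Delta=\dist(U_0,U_1)\ge1$ and $\alpha=h_*/\Delta$. Indices of $U$ are read modulo $2$. Let
\[
K=\lfloor(T/(8\rho))^2\rfloor,\qquad M=\lceil L/\Delta\rceil+1 .
\]
Since $\rho\ge\sqrt{DT}$, we have $L\ge D\ge\Delta$, so $M\le3L/\Delta$. In phase $b$ the loss is $-\ip{\be_{b,0}}\bx$. Define the links
\[
A_{b,1}(\bx)=\ip{M^{-1/2}\be_{b,0}-\be_{b,1}}\bx,\qquad A_{b,k}(\bx)=\ip{\be_{b,k-1}-\be_{b,k}}\bx\quad(2\le k\le M),
\]
and, for $\nu\in\{0,1\}$,
\[
\varphi_\nu(\bx)=\frac12\Big(\sum_{b}\ \sum_{k\equiv\nu\ (\mathrm{mod}\ 2)}[A_{b,k}(\bx)-4\epsilon]_+^2\Big)^{1/2}.
\]
This function is convex. It is $1$-Lipschitz, because links of equal parity have orthogonal gradients of norm at most $\sqrt2$. Every constraint held in $U_\nu$ equals $\tilde\varphi_\nu$. The remaining constraints equal $\tilde\varphi$ with $\varphi=0$.

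The point $K^{-1/2}\sum_b\bu_b$ lies in $\B$ and makes all links vanish, so it is feasible. Its total loss per unit is $-L\sqrt K/2$. Since $L\sqrt K\ge T/(2\sqrt K)\ge4\rho$, the regret guarantee gives, for every $i$,
\begin{equation}\label{eq:follow2}
\E\sum_b\sum_{t\in\text{phase }b}\ip{\be_{b,0}}{\bx_i(t)}\ge L\sqrt K/4 .
\end{equation}

In the reference run, delete the link $(b,k)$ in all rounds before
\[
t_{b,k}=(b-1)L+1+(k-1)\Delta .
\]
The vector $\be_{b,0}$ is hidden from all points chosen before round $t_{b,1}$. For $k\ge1$, the vector $\be_{b,k}$ enters answers in $U_k$ only from round $t_{b,k}$ on, and answers in $U_{k+1}$ only from round $t_{b,k}+\Delta$ on. Messages need $\Delta$ rounds to pass from $U_k$ to $U_{k+1}$. So $\be_{b,k}$ is hidden from all points chosen before round $t_{b,k}$, and from all points chosen in $U_{k+1}$ before round $t_{b,k}+\Delta$.

It follows that, when a unit of $U_k$ makes a query before round $t_{b,k}$, both $\be_{b,k-1}$ and $\be_{b,k}$ are hidden. On $\mathcal H$ we then have $A_{b,k}\le4\epsilon$ on the $\epsilon$-ball around the query. So Lemma~\ref{lem:hide} applies.

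Since $t_{b,M}>bL$, the vector $\be_{b,M}$ is hidden from every decision $\bx$ of phase $b$. On $\mathcal H$, Cauchy--Schwarz and telescoping give
\[
\varphi_0(\bx)+\varphi_1(\bx)\ge\frac1{2\sqrt M}\sum_{k=1}^M\big(A_{b,k}(\bx)-4\epsilon\big)\ge\frac{\ip{\be_{b,0}}\bx}{2M}-o(1).
\]
Each of $\tilde\varphi_0$ and $\tilde\varphi_1$ occurs at least $\alpha p$ times among the constraints. By \eqref{eq:follow2} and $\sqrt K\ge T/(12\rho)$,
\[
\frac{\E[\CACV(T)]}{Np}\ge\frac{\alpha L\sqrt K}{8M}-o(1)\ge\frac{h_*T}{288\rho}-o(1).
\]
The last claim of the theorem is Lemma~\ref{lem:sep}. \qed

\section{Proof of Theorem \ref{thm:sc}}

Put $W=2\sigma^{-1}\log T$, so that $C_1\beta W=1$. For $b\ge2$ we have $\lambda_b\ge\sigma t_b$ and $L_b\le2t_b$. Since $x\le2\log(1+x)$ on $[0,2]$,
\begin{equation}\label{eq:W}
\sum_{b\le K}\frac{L_b}{\lambda_b}\le1+\frac2\sigma\sum_{b=2}^K\log\frac{t_{b+1}}{t_b}\le1+\frac2\sigma\log\frac{3T}{16}\le W .
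\end{equation}
As $L_b\le\beta Z_{K+1}$, the last term of \eqref{eq:reg} is at most $Z_{K+1}$. Therefore
\[
\sum_{t=1}^T\big(f_t(\bx(t))-f_t(\bu)\big)+Z_{K+1}\le\tfrac52\rho .
\]
This proves the regret bound. The sum on the left is at least $-2T$, so also $Z_{K+1}\le\frac52\rho+2T\le\rho T$.

We turn to \eqref{eq:viol}. First, $\delta_1\sqrt{L_1}\le3\sqrt T$. The blocks $2\le b<K$ with $2^{k-1}<t_b\le2^k$ have total length at most $3\cdot2^k$, and they have $\lambda_b\ge\sigma2^{k-1}$. By Lemma~\ref{lem:energy} with $\theta=2^k$, they satisfy $\sum\delta_b^2\le18+32\log(2/\sigma)$. Apply Cauchy--Schwarz in each group, and sum over the $k$ with $2^k\le2T$. This gives
\[
\sum_{b<K}\delta_b\sqrt{L_b}\le C\sqrt{T\log(2/\sigma)} .
\]

At most $2\log_2T$ blocks $b<K$ are short or have $Z_{b+1}>2Z_b$. They contribute at most $6\log_2T$ to $\sum_{b<K}\delta_b$. Over the other blocks, the bound $Z_{K+1}\le\rho T$ and \eqref{eq:W} give
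\[
\sum\frac{\lambda_b\delta_b^2}{Z_b}=16\sum\frac{Z_{b+1}-Z_b}{Z_b}\le32\log T,\qquad\sum\frac{Z_b}{\lambda_b}\le\frac2\beta\sum\frac{L_b}{\lambda_b}\le2C_1W^2 .
\]
By Cauchy--Schwarz, these blocks contribute at most $CW\sqrt{\log T}$. \qed

\section{Proof of Theorem \ref{thm:gossip}}

By \cite[Corollary 1]{nedic}, every entry of a product of $k\ge0$ consecutive weight matrices is within $\psi^{k/B-3}$ of $1/N$, where $\psi=1-\zeta/(4N^2)$. Put $\Gamma=N\sum_{k\ge0}\psi^{k/B-3}\le CN^3B/\zeta$.

Consider a recursion $\phi_i(t+1)=\sum_j[\mathbf A(t)]_{ij}\phi_j(t)+\pi_i(t)$ started at zero. Let $\bar\phi(t)$ be the mean of the $\phi_i(t)$, and let $\pi(t)=\frac1N\sum_i\|\pi_i(t)\|$. Unrolling the recursion gives
\begin{equation}\label{eq:mix}
\max_i\|\phi_i(t)-\bar\phi(t)\|\le\Gamma\max_r\pi(r),\qquad\sum_{t\le T}\max_i\|\phi_i(t)-\bar\phi(t)\|\le\Gamma\sum_{t\le T}\pi(t).
\end{equation}

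If $T<\Gamma^4$, the trivial bounds $2NT$ and $2NpT$ prove the theorem. Assume $T\ge\Gamma^4$. Let $\bar Q(t)$ be the mean of the $Q_i(t)$, and define
\[
\lambda_t=\sqrt Te^{\bar Q(t)/32},\qquad\epsilon_t=\max_i|Q_i(t)-\bar Q(t)|,\qquad n_t=\frac1N\sum_jg(\bx_j(t))^2 .
\]
Then $0\le\bar Q(t+1)-\bar Q(t)\le\min\{n_t,1\}$. By \eqref{eq:mix}, $\epsilon_t\le1$ and $\sum_t\epsilon_t\le\Gamma\bar Q(T+1)$. In particular, $|\eta_j(t)\lambda_t-1|\le\epsilon_t$ and $\eta_j(t)\le2/\lambda_t$.

Fix $\bu\in\X$. Put $P_t=\frac1N\sum_j\|\bx_j(t)-\bu\|^2\le4$ and $r_{j,t}=\ell_{j,t}(\bx_j(t))-\ell_{j,t}(\bu)\in[-2,2]$. Convexity, double stochasticity and the inequality $(\eta+g)^2\le3\eta^2+\frac32g^2$ give
\begin{equation}\label{eq:drift}
P_{t+1}\le P_t-\frac{n_t}2+\frac1N\sum_j\big(3\eta_j(t)^2-2\eta_j(t)r_{j,t}\big).
\end{equation}

The last term is at most $14/\lambda_t$. The rounds with $\lambda_t\ge T$ form a final segment, so over them $\sum n_t\le36$. In the earlier rounds, $\bar Q(t)<16\log T$. Hence $\bar Q(T+1)\le Q:=16\log T+37$. For $0\le g\le2$ and $\mu=\min\{g^2,T^{-1/4}\}$, we have $g\le\sqrt\mu+2T^{1/4}\mu$. Summing over units and rounds,
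\[
\CACV(T)\le Np\big(\sqrt{TQ}+2T^{1/4}Q\big)\le CNp\sqrt{T\log T}.
\]

For the regret, multiply \eqref{eq:drift} by $\lambda_t/2$ and sum over $t$. Since $\lambda_{t+1}-\lambda_t\le\lambda_tn_t/16$,
\[
\sum_t\frac{\lambda_t}2(P_t-P_{t+1})\le2\lambda_T\le2\sqrt T+\frac18\sum_t\lambda_tn_t .
\]
It follows that
\[
\frac1N\sum_{t,j}r_{j,t}\le8\sqrt T+2\Gamma Q-\frac18\sum_t\lambda_tn_t .
\]
The decisions satisfy \eqref{eq:mix} with $\pi(t)\le T^{-1/2}+\sqrt{n_t}$, because $\proj$ is nonexpansive and fixes $\sum_j[\mathbf A(t)]_{ij}\bx_j(t)$. Replacing each $\bx_j(t)$ by $\bx_i(t)$ in $r_{j,t}$ therefore adds at most
\[
2\Gamma\sum_t\big(T^{-1/2}+\sqrt{n_t}\big)\le(2\Gamma+8\Gamma^2)\sqrt T+\frac18\sum_t\lambda_tn_t .
\]
Adding the last two displays gives $\Reg(i,T)\le CN\Gamma^2\sqrt T$. \qed

\section{Proof of Theorem \ref{thm:bandit}}

The vectors \eqref{eq:est} have norm at most $1$, and Algorithm~\ref{alg:outer} is deterministic. So Theorem~\ref{thm:main} applies on every sample path to the linear losses that they define. This proves the violation bound, and it bounds the regret for those linear losses by $CN\rho$.

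Let $\hat\ell_{i,t}(\bx)=\E_\bv[\ell_{i,t}((1-\varepsilon)\bx+\varepsilon\bv)]$, with $\bv$ uniform in $\B$. This function is convex, and it is within $2\varepsilon$ of $\ell_{i,t}$ on $\B$. By \cite{flaxman}, $\nabla\hat\ell_{i,t}(\bx_i(t))$ equals $(1-\varepsilon)dC_\ell/\varepsilon$ times the conditional mean of \eqref{eq:est} given the past. The best feasible point is deterministic, so
\[
\E[\Reg(i,T)]\le\frac{dC_\ell}\varepsilon\,CN\rho+4\varepsilon NT .
\]
This is the claim when $\varepsilon<1/2$. Otherwise the trivial bound $2NT$ suffices. \qed

\end{appendices}

\end{document}
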